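# The cost of linear guiding when the volatility is hidden

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Metropolis–Hastings samplers based on guided proposals for a uniformly elliptic diffusion with known, bounded Lipschitz coefficients. The diffusion is pinned at two times. In between, one linear functional of the state is observed with Gaussian noise of standard deviation $\varepsilon\downarrow0$. Let $R$ be the ratio of the extreme instantaneous variances of this functional over the states that fit the observation.

From warm starts, the optimally tuned independence sampler has its mixing threshold at $\varepsilon^{-\gamma}$ sweeps, where $\gamma=((R-1)/(R+1))^2$. For $R>1$, the overlapping blocks of van der Meulen and Schauer give a strictly smaller exponent, which we also determine. It equals $(\sqrt R-1)^2/(4\sqrt R)$ up to $R=9$, where its form changes. Both exponents are optimal over linear auxiliary processes that may depend on $\varepsilon$, provided that these are uniformly bounded and elliptic and use a noise level at least of order $\varepsilon$. A state dependent gain removes the dependence on $\varepsilon$. Crank–Nicolson updates with a fixed regular linear auxiliary process do not, if $R>1$.

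*Keywords:* Chernoff information; filtered bridge; guided proposal; independence sampler; mixing time; stochastic volatility.

## 1. Introduction

Let $X$ be a diffusion in $\mathbb R^d$, $d\ge2$, that solves
$$dX_t=b(t,X_t)\,dt+\sigma(t,X_t)\,dW_t,\qquad X_0=x_0. \tag{1.1}$$
The coefficients are known, bounded and Lipschitz, and $a=\sigma\sigma'$ is uniformly elliptic. Fix $0<S<T$. The data are the endpoint $X_T=x_T$ and the value $v$ of $LX_S+\varepsilon\eta$. Here $L$ is a nonzero row vector and $\eta$ is an independent standard normal variable.

Van der Meulen and Schauer (2018) call the conditioned process a filtered bridge. They propose paths by adding a guiding term to the drift, computed from a linear auxiliary process with diffusivity $\tilde a(t)$. Their Theorem 3.3 shows that this is valid for every $\varepsilon>0$, with no matching condition at time $S$. For $\varepsilon=0$, their Remark 3.4 suggests the condition $L\tilde a(S)L'=La(S,X_S)L'$, which can be arranged when the observation determines the right-hand side.

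In a stochastic volatility model, one of their two motivating examples, the observation does not determine it. We ask what the method then costs for small $\varepsilon$, and how much a better auxiliary process can save.

Write $A(t,x)=La(t,x)L'$. Let $A_-$ and $A_+$ be the infimum and supremum of $A(S,\cdot)$ on the hyperplane $\mathcal H=\{x:Lx=v\}$, and put $R=A_+/A_-$. We consider two samplers.

- **Sampler 1** proposes a new path on $[0,T]$ in every sweep.
- **Sampler 2** alternates this move with updates on $[0,S]$ and $[S,T]$ that keep $X_S$ fixed. It is Algorithm 1 of van der Meulen and Schauer for these data and known parameters.

From warm starts, the best mixing threshold of Sampler $j$ is at $\varepsilon^{-\gamma_j(R)}$ sweeps. It is attained by choosing $L\tilde a(S)L'=\tilde A_j$ as follows.

| | $\gamma_j(R)$ | $\tilde A_j$ |
|---|---|---|
| $j=1$ | $\left(\dfrac{R-1}{R+1}\right)^2$ | $\frac12(A_-+A_+)$ |
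| $j=2,\ R\le9$ | $\dfrac{(\sqrt R-1)^2}{4\sqrt R}$ | $\sqrt{A_-A_+}$ |
| $j=2,\ R\ge9$ | $1-\dfrac{2}{3R-\sqrt{8R(R-1)}}$ | $3A_+-\sqrt{8A_+(A_+-A_-)}$ |

The lower bounds allow auxiliary coefficients that depend on $\varepsilon$ and oscillate arbitrarily in time, as long as they stay uniformly bounded and elliptic. They also allow an inflated auxiliary noise variance.

The ratio $\gamma_2/\gamma_1$ tends to $1/4$ as $R\downarrow1$. As $R\to\infty$, both exponents tend to $1$. That is the cost of ignoring the observation and waiting until $LX_S$ falls within $\varepsilon$ of $v$.

### 1.1. Related work

Guided proposals were introduced by Schauer, van der Meulen and van Zanten (2017). They showed in a Brownian example that a mismatched diffusivity makes proposal and bridge singular. Bierkens, van der Meulen and Schauer (2020) proved absolute continuity for noiseless partial observations under a matching condition. The restriction this places on the model is recorded again by Yang, van der Meulen and Sommer (2025). Whitaker et al. (2017) discuss over- and underdispersion of guided proposals near an observation. Ruzayqat and Awadelkarim (2026) show that even matched proposals can have weights of infinite variance. We know of no earlier mixing rate in the noise level for mismatched guided proposals.

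Mider et al. (2020) study the cost of blocking for long bridges. Mider, Schauer and van der Meulen (2021) replace overlapping blocks by a single block. In our setting, with independent proposals, the overlap improves the exponent.

Other constructions avoid the mismatch. Marchand (2011), extending Delyon and Hu (2006), uses a state dependent gain for noiseless data. Golightly and Wilkinson (2008) use a discretised analogue with noise. Zhumekenov et al. (2026) combine a reparametrisation with diffusion bridges to obtain particle filters that tolerate low noise.

Several ideas below have precedents. Chatterjee and Diaconis (2018) showed that relative entropy governs the sample size in importance sampling. Large deviations for the energy and likelihood ratio of Ornstein–Uhlenbeck processes are studied by Bercu and Rouault (2002) and Gapeev and Küchler (2008). Our functions $c_1$ and $c_2$ are testing exponents of this type. Lemma 3.8 is in the spirit of the weak Poincaré inequalities of Andrieu et al. (2022) and Gao, Roberts and Wang (2026). For positivity of Metropolis kernels see Liu (1996) and Rudolf and Ullrich (2013).

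### 1.2. Approach

The following heuristic explains the exponents. Put $\kappa=A(S,X_S)/(L\tilde a(S)L')$. After rescaling, $LX_t-v$ resembles an Ornstein–Uhlenbeck process in logarithmic time, run for a time $2\log(1/\varepsilon)$. Its empirical second moment is typically $1$, and is close to $z$ with probability about $\varepsilon^{(z-1)^2/(4z)}$. A path with second moment $z$ has weight about $\varepsilon^{-(\kappa-1)(\kappa z-1)}$.

Sampler 1 keeps its path until a proposal is accepted, so it waits with $z=1$. Sampler 2 redraws $z$ in every sweep and can wait for a favourable value. The waiting times therefore have the exponents
$$c_1(\kappa)=(\kappa-1)^2,\qquad c_2(\kappa)=\min_{z>0}\Big\{\frac{(z-1)^2}{4z}+\big[(\kappa-1)(\kappa z-1)\big]^+\Big\}.$$
We prove the lower bounds with a Riccati equation, whose convexity shows that time dependent tuning cannot help. We prove the upper bounds by tilting the true bridge and estimating Dirichlet forms.

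### 1.3. Outline of this paper

Section 2 defines the proposals and the samplers. Section 3 contains the main results, including a description of the output of a run that is too short. Section 4 treats state dependent gains and Crank–Nicolson updates. The longer proofs are in Section 5.

### 1.4. Notation: time scales

For $t\le S$ we write
$$\tau=S-t,\qquad s=\tau+\varepsilon^2,\qquad u=\log\frac{S+\varepsilon^2}{s},\qquad \ell=\log\Big(1+\frac S{\varepsilon^2}\Big).$$
Thus $du=dt/s$, the variable $u$ runs through $[0,\ell]$, and $e^{-\ell/2}\asymp\varepsilon$. We put $Y_t=LX_t-v$ and $A_t=A(t,X_t)$.

The gradient in $x$ is $\mathrm D$, and $\varphi(\cdot\,;\Gamma)$ is the $N(0,\Gamma)$ density. Positive constants $c,C$ do not depend on $\varepsilon$, which is always small. Limits are taken as $\varepsilon\downarrow0$, possibly along a sequence.

## 2. Samplers for filtered bridges

The following assumption is in force throughout.

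**Assumption 2.1.** The functions $b$ and $\sigma$ are bounded and Lipschitz in $(t,x)$, the matrix $\sigma$ is square, and $a\ge cI$.

Then $X$ has a continuous transition density $p$, and for $0\le t<t+h\le T$
$$c\,h^{-d/2}e^{-C|y-x|^2/h}\le p(t,x;t+h,y)\le C\,h^{-d/2}e^{-c|y-x|^2/h}. \tag{2.1}$$
See Aronson (1967) and Menozzi, Pesce and Zhang (2021).

Let $\mathbb P$ be the law of (1.1) and $\mathbb P^\star$ that of the filtered bridge. Let $\mathbb P^\xi$ be the law of $X$ given $X_S=\xi$ and $X_T=x_T$. A subscript $t$ denotes restriction to $[0,t]$. We have $\mathbb P^\star=\int\mathbb P^\xi\,\pi_\varepsilon(d\xi)$, where
$$\pi_\varepsilon(d\xi)=p_\varepsilon^{-1}\,p(0,x_0;S,\xi)\,p(S,\xi;T,x_T)\,\varphi(L\xi-v;\varepsilon^2)\,d\xi. \tag{2.2}$$
By (2.1) and dominated convergence, the constant $p_\varepsilon$ has a finite positive limit. Moreover, $\pi_\varepsilon$ converges weakly to a law $\pi_0$ with a positive density on $\mathcal H$, and the fourth moments of $|\xi|$ and $|L\xi-v|/\varepsilon$ under $\pi_\varepsilon$ are bounded.

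**Definition 2.2.** A family of proposal laws $\mathbb P^\circ$, indexed by $\varepsilon$, is *admissible* if $\mathbb P^\star\ll\mathbb P^\circ$ and if, on $[0,S]$, the proposal solves (1.1) with drift $b+a\tilde r$, where
$$\tilde r(t,x)=m_\varepsilon(t)\,L'\,\frac{v-Lx}{s}+e_\varepsilon(t,x),\qquad 0\le m_\varepsilon\le C,\qquad |e_\varepsilon(t,x)|\le C(1+|x|). \tag{2.3}$$
The functions $m_\varepsilon$ and $e_\varepsilon$ need only be measurable. We call $m_\varepsilon$ the *gain* and $\bar m_\varepsilon=\ell^{-1}\int_0^Sm_\varepsilon\,dt/s$ the *mean gain*. We write $w=d\mathbb P^\star/d\mathbb P^\circ$.

### 2.1. Gain induced by a linear process

Consider an auxiliary process
$$d\tilde X_t=\tilde b(t,\tilde X_t)\,dt+\tilde\sigma(t)\,dW_t,\qquad \tilde b(t,x)=\tilde\beta(t)+\tilde B(t)x,$$
observed at time $S$ with noise variance $\tilde\varepsilon^2$. Let $\tilde p(t,x)$ be the likelihood in this model of the data after time $t$, given $\tilde X_t=x$. Van der Meulen and Schauer use $\tilde r=\mathrm D\log\tilde p$. Put $\tilde H=-\mathrm D^2\log\tilde p$.

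We call the resulting family *regular* if:

- the auxiliary coefficients do not depend on $\varepsilon$, and $\tilde\varepsilon=\varepsilon$;
- $\tilde B$ and $\tilde\beta$ are continuously differentiable, and $\tilde\sigma$ is Lipschitz;
- $\tilde a\ge cI$ and $\tilde a(T)=a(T,x_T)$.

In that case we write $\tilde A=L\tilde a(S)L'$. Every positive value of $\tilde A$ can occur.

**Lemma 2.3.** *Let the auxiliary coefficients be measurable and possibly depend on $\varepsilon$. Suppose that $\tilde B,\tilde\beta,\tilde a,\tilde a^{-1}$ are uniformly bounded and that $\tilde\varepsilon\ge c\varepsilon$. Then for $t<S$ equation (2.3) holds with $m_\varepsilon=s/\Gamma$, and $\tilde H=L'L/\Gamma+O(1)$, where $\Gamma(t)\asymp\tilde\varepsilon^2+\tau$. For a regular family,*
$$\Gamma(t)=\varepsilon^2+\tilde A\tau+O(\tau^2),\qquad \int_0^S\big|m_\varepsilon-1/\tilde A\big|\,\frac{dt}s\le C. \tag{2.4}$$

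The proof is in Section 5.1. For a regular family, Theorem 3.3 of van der Meulen and Schauer (2018) states that $\mathbb P^\star$ and $\mathbb P^\circ$ are equivalent, with
$$w=\frac{\tilde p(0,x_0)}{p_\varepsilon}\exp\int_0^TG(t,X_t)\,dt,\qquad G=(b-\tilde b)'\tilde r-\tfrac12\operatorname{tr}\big[(a-\tilde a)(\tilde H-\tilde r\tilde r')\big]. \tag{2.5}$$
Hence regular families are admissible, with $\bar m_\varepsilon\to1/\tilde A$.

### 2.2. The two samplers

We use two moves on paths $\omega$.

**Long move $\mathsf K_1$.** Draw $\omega^\circ$ from $\mathbb P^\circ$ and accept it with probability $1\wedge(w(\omega^\circ)/w(\omega))$.

**Short moves $\mathsf K_2$.** Keep $X_S=\xi$ fixed. Update the bridges on $[0,S]$ and $[S,T]$ independently, each by one independence Metropolis–Hastings step. The proposals are the guided proposals for complete observations with auxiliary processes $\sigma(S,\xi)W$ and $\sigma(T,x_T)W$.

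Denote the two likelihood ratios in the short moves by $w_-$ and $w_+$. By Schauer, van der Meulen and van Zanten (2017), each equals the ratio of the auxiliary to the true transition density between its endpoints, times $\exp\int G\,dt$ over its interval. Here $G$ is formed as in (2.5) from the relevant auxiliary process.

A sweep of Sampler 1 is one long move. A sweep of Sampler 2 is a long move followed by the short moves.

## 3. Mixing time result

An initial law $\mu$ is *$M$-warm* if $\mu\le M\,\mathbb P^\star$. Let $\mathrm{TV}_j(N,M)$ be the supremum, over such laws, of the total variation distance to $\mathbb P^\star$ after $N$ sweeps of Sampler $j$. Put $N_\gamma=\lceil\varepsilon^{-\gamma}\rceil$.

**Theorem 3.1.** *Suppose Assumption 2.1 holds. Let $j\in\{1,2\}$ and $\gamma>0$, and let $\gamma_j(R)$ and $\tilde A_j$ be as in the table of Section 1.*

1. *If $\gamma<\gamma_j(R)$, then for every $\delta>0$ there is an $M$ such that every admissible family satisfies $\liminf\mathrm{TV}_j(N_\gamma,M)\ge1-\delta$.*
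2. *If $\gamma>\gamma_j(R)$, then every regular family with $\tilde A=\tilde A_j$ satisfies $\mathrm{TV}_j(N_\gamma,M)\to0$ for every $M$.*

This follows from a description of the chains on polynomial time scales. Define
$$c_1(\kappa)=(\kappa-1)^2,\qquad c_2(\kappa)=\begin{cases}1-2\kappa,&0\le\kappa\le1/3,\\[2pt] (\kappa-1)^2/(4\kappa),&\kappa\ge1/3.\end{cases}$$

**Theorem 3.2.** *Suppose Assumption 2.1 holds, and take an admissible family with $\bar m_\varepsilon\to m$. Put $\kappa=mA(S,X_S)$. Let $\gamma>0$ satisfy $\pi_0(c_j(\kappa)=\gamma)=0$, and let $E=\{c_j(\kappa)<\gamma\}$. Let $\omega^0,\omega^1,\dots$ be the paths produced by Sampler $j$ from an $M$-warm law $\mu$, with $M$ fixed.*

1. *Outside $E$ the state at time $S$ is frozen:*
$$\max_{n\le N_\gamma}\Pr\big(\omega^n_S\ne\omega^0_S\ \text{ and }\ \{\omega^0,\omega^n\}\not\subset E\big)\to0.$$
2. *If the family is regular and $A_-\le\tilde A\le A_+$, then inside $E$ the chain reaches equilibrium. The density $f_{N_\gamma}$ of $\omega^{N_\gamma}$ with respect to $\mathbb P^\star$ satisfies*
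$$\int_E\Big|f_{N_\gamma}-\frac{\mu(E)}{\mathbb P^\star(E)}\Big|\,d\mathbb P^\star\to0.$$

Under the conditions of part 2, a run from a warm start supported in $E$ thus returns the posterior truncated to a band of volatilities. The band is set by the auxiliary process and the length of the run.

**Example 3.3.** Let $dX^{(1)}=(2+\sin X^{(2)})\,dW^{(1)}$, $dX^{(2)}=dW^{(2)}$ and $L=[1\ \ 0]$. Then $R=9$. The optimal exponents are $16/25$ for Sampler 1, at $\tilde A=5$, and $1/3$ for Sampler 2, at $\tilde A=3$. With $\tilde A=3$, Sampler 1 has exponent $4$.

**Remark 3.4.** The lower bounds use only that $\mathsf K_2$ preserves $\mathbb P^\star$ and leaves $X_S$ unchanged. Exact simulation of the two short bridges would therefore not improve $\gamma_2(R)$.

### 3.1. Proof of Theorem 3.2

We first collect the estimates that are needed. Define
$$\psi(\lambda,\kappa)=\tfrac12\Big(\sqrt{1+4\lambda\kappa(\kappa-1)}-1\Big)-\lambda(\kappa-1).$$

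**Lemma 3.5.** *For every admissible family and every $\lambda\in(0,1)$ there is a $C$ such that*
$$\mathbb E^\star\Big[w^{-\lambda}\,\varepsilon^{-\psi(\lambda,\,\bar m_\varepsilon A(S,X_S))}\Big]\le e^{C\sqrt\ell}.$$

The proof is in Section 5.2. Put
$$\chi_1=1\wedge w^{-1},\qquad \chi_2=(1\wedge w_-^{-1})(1\wedge w_+^{-1}),\qquad g(\xi)=\mathbb E^\xi[\chi_1\chi_2],$$
and let $\zeta_1=\chi_1$ and $\zeta_2=\chi_2\,g(X_S)$.

**Corollary 3.6.** *For an admissible family with $\bar m_\varepsilon\to m$, and for every $\delta>0$,*
$$\mathbb P^\star\big(w\le\varepsilon^{-c_1(\kappa)+\delta}\big)\to0,\qquad \mathbb E^\star\big[\chi_1\,\varepsilon^{-c_2(\kappa)}\big]\le\varepsilon^{-\delta}\ \text{ for small }\varepsilon.$$

*Proof.* Lemma 3.5 gives $\mathbb E^\star[w^{-\lambda}\varepsilon^{-\psi(\lambda,\kappa)}]\le\varepsilon^{-o(1)}$. As $\lambda\downarrow0$, we have $\psi(\lambda,\kappa)/\lambda\to c_1(\kappa)$ uniformly for bounded $\kappa$. Markov's inequality with a small $\lambda$ gives the first claim.

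The function $\psi$ is concave in $\lambda$. For $\kappa\ge1/3$ its maximum on $[0,1]$ is at $\lambda=(\kappa+1)/(4\kappa)$. For $\kappa\le1/3$ it is at $\lambda=1$. In both cases the maximum equals $c_2(\kappa)$. By uniform continuity there are finitely many $\lambda_i\in(0,1)$ with $\max_i\psi(\lambda_i,\kappa)\ge c_2(\kappa)-\delta/2$ on the range of $\kappa$. The second claim follows from $\chi_1\le w^{-\lambda_i}$. ∎

**Lemma 3.7.** *For a regular family, $j\in\{1,2\}$ and $\delta>0$, we have $\mathbb P^\star(\zeta_j\ge\varepsilon^{c_j(\kappa)+\delta})\to1$.*

The proof is in Section 5.3. The next lemma holds for any proposal with $\mathbb P^\star\ll\mathbb P^\circ$.

**Lemma 3.8.** *Let $f_n$ be the density after $n$ sweeps of Sampler $j$ from an $M$-warm law. For every $N\ge1$ there are an $n<N$ and a constant $\bar f\in[0,M]$ such that*
$$\mathbb E^\star\big[\zeta_j(f_n-\bar f)^2\big]\le\frac{18M}{N\,\mathbb E^\star\zeta_j}.$$

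*Proof.* The accepted part of $\mathsf K_1$ has kernel $w(\omega)^{-1}\wedge w(\bar\omega)^{-1}$ with respect to $\mathbb P^\star(d\bar\omega)$. This kernel is positive semidefinite, because $x\wedge y=\int_0^\infty1_{x>r}1_{y>r}\,dr$. The rejected part is multiplication by a nonnegative function. Thus $0\le\mathsf K_1\le I$ on $L^2(\mathbb P^\star)$. Given $X_S$, the operator $\mathsf K_2$ is a tensor product of two such operators, so $0\le\mathsf K_2\le I$ too.

With $\mathcal E_i(f)=\langle f,(I-\mathsf K_i)f\rangle$, the spectral theorem gives
$$\|f-\mathsf K_if\|^2\le\mathcal E_i(f)\le\|f\|^2-\|\mathsf K_if\|^2. \tag{3.1}$$
Consequently $\mathcal E_2(f)\le2\mathcal E_2(\mathsf K_1f)+2\mathcal E_1(f)$, and
$$\mathcal E_1(f)+\mathcal E_2(f)\le3\big(\|f\|^2-\|\mathsf K_2\mathsf K_1f\|^2\big).$$
We have $0\le f_n\le M$ and $\|f_0\|^2\le M$. By telescoping, some $n<N$ satisfies $\sum_{i\le j}\mathcal E_i(f_n)\le3M/N$.

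We claim that for bounded $f$
$$\iint\zeta_j(\omega)\zeta_j(\bar\omega)\big(f(\omega)-f(\bar\omega)\big)^2\,\mathbb P^\star(d\omega)\,\mathbb P^\star(d\bar\omega)\le12\sum_{i\le j}\mathcal E_i(f). \tag{3.2}$$
For $j=1$ this follows from $\mathsf K_1(\omega,d\bar\omega)\ge\chi_1(\omega)\chi_1(\bar\omega)\mathbb P^\star(d\bar\omega)$.

For $j=2$ we also use $\mathsf K_2(\omega,d\bar\omega)\ge\chi_2(\omega)\chi_2(\bar\omega)\mathbb P^{\omega_S}(d\bar\omega)$. Draw $\xi,\bar\xi$ independently from $\pi_\varepsilon$. Given these, draw $\omega^0,\omega^1$ from $\mathbb P^\xi$ and $\omega^2,\omega^3$ from $\mathbb P^{\bar\xi}$, all independently. The left side of (3.2) is the expectation of
$$\chi_2(\omega^0)\,(\chi_1\chi_2)(\omega^1)\,(\chi_1\chi_2)(\omega^2)\,\chi_2(\omega^3)\,\big(f(\omega^0)-f(\omega^3)\big)^2.$$
Split the difference into three consecutive increments, and bound the unneeded factors by $1$. The expectation is then at most $3(2\mathcal E_2+2\mathcal E_1+2\mathcal E_2)(f)$, which proves (3.2).

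Finally, the left side of (3.2) equals $2\,\mathbb E^\star\zeta_j\cdot\mathbb E^\star[\zeta_j(f-\bar f)^2]$, where $\bar f=\mathbb E^\star[\zeta_jf]/\mathbb E^\star\zeta_j$. ∎

*Proof of Theorem 3.2.* **Part 1.** It suffices to take $\mu=\mathbb P^\star$, since a warm start multiplies probabilities by at most $M$. Fix $\delta>0$ and set
$$F=\{w>\varepsilon^{-\gamma-\delta}\}\quad(j=1),\qquad F=\{c_2(\kappa)>\gamma+2\delta\}\quad(j=2).$$
In both cases Corollary 3.6 gives
$$\mathbb E^\star[\chi_1;F]\le\varepsilon^{\gamma+\delta},\qquad \limsup\mathbb P^\star(E^c\setminus F)\le\pi_0\big(\gamma\le c_j(\kappa)\le\gamma+2\delta\big).$$
A long move from $\omega$ is accepted with probability at most $\chi_1(\omega)$. By symmetry of the accepted kernel, the expected number of accepted long moves in $N_\gamma$ sweeps that start or end in $F$ is at most $2N_\gamma\varepsilon^{\gamma+\delta}$. This tends to zero.

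Suppose that $\omega_S^n\neq\omega_S^0$. If $\omega^0\in F$, the first accepted long move starts in $F$. If $\omega^n\in F$, the last one ends in $F$. For $j=2$ this uses that $F$ depends only on $X_S$. The probability in part 1 is therefore at most $2\mathbb P^\star(E^c\setminus F)+o(1)$, uniformly in $n$. Now let $\delta\downarrow0$.

**Part 2.** The hyperplane $\mathcal H$ is connected and $A_-\le\tilde A\le A_+$. Hence the open set $\{c_j(\kappa)<\delta\}$ has positive $\pi_0$-measure for every $\delta>0$. Lemma 3.7 then gives $\mathbb E^\star\zeta_j\ge c_\delta\,\varepsilon^{2\delta}$. It also gives $\zeta_j\ge\varepsilon^{\gamma-3\delta}$ on $\{c_j(\kappa)<\gamma-4\delta\}$, apart from a set of vanishing probability.

Take $n$ and $\bar f$ from Lemma 3.8 with $N=N_\gamma$. Then
$$\mathbb E^\star\big[(f_n-\bar f)^2;\,c_j(\kappa)<\gamma-4\delta\big]\le o(1)+C_\delta\,\varepsilon^\delta.$$
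Letting $\delta\downarrow0$ after $\varepsilon\downarrow0$ shows that $\int_E|f_n-\bar f|\,d\mathbb P^\star\to0$. The evolution of densities preserves constants, so
$$\int_E|f_{N_\gamma}-\bar f|\,d\mathbb P^\star\le\int_E|f_n-\bar f|\,d\mathbb P^\star+M\Pr{}_{\mathbb P^\star}\big(\omega^0\notin E,\ \omega^{N_\gamma-n}\in E\big).$$
The last term tends to zero by part 1. Part 1 also gives $\int_Ef_{N_\gamma}d\mathbb P^\star-\mu(E)\to0$. Hence $\bar f\,\mathbb P^\star(E)-\mu(E)\to0$, which completes the proof. ∎

### 3.2. Proof of Theorem 3.1

Each $c_j$ decreases on $[0,1]$ and increases on $[1,\infty)$. Therefore $\max\{c_j(mA_-),c_j(mA_+)\}$ is smallest at the $m$ for which $mA_-\le1\le mA_+$ and the two values agree.

- For $j=1$ this gives $1/m=(A_-+A_+)/2$.
- For $j=2$ and $R\le9$ it gives $mA_\pm=R^{\pm1/2}$.
- For $j=2$ and $R\ge9$, put $y=1/(mA_+)$. The equation is $1-2/(Ry)=(1-y)^2/(4y)$. Its root in $(0,1)$ is $y=3-\sqrt{8-8/R}$, and this root satisfies $mA_-\le1/3$.

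These are the entries of the table. For part 2, the choice $\tilde A=\tilde A_j$ gives $c_j(\kappa)\le\gamma_j(R)<\gamma$ on $\mathcal H$. So $\mathbb P^\star(E)\to1$, and Theorem 3.2(2) applies.

For part 1, choose $A_-<\alpha_-<\alpha_+<A_+$ such that $\gamma^*:=\gamma_j(\alpha_+/\alpha_-)>\gamma$. Choose balls $O_\pm$ centred on $\mathcal H$ with $0<\pi_0(O_\pm)<\delta$, such that $A(S,\cdot)\le\alpha_-$ on $O_-$ and $A(S,\cdot)\ge\alpha_+$ on $O_+$. By the monotonicity just noted, for every $m\ge0$ we have $c_j(mA(S,\cdot))\ge\gamma^*$ throughout one of the two balls. Put $M=2/\min_\pm\pi_0(O_\pm)$.

Every sequence $\varepsilon\downarrow0$ has a subsequence along which $\bar m_\varepsilon$ converges to some $m$. Let $O$ be the corresponding ball, and start from $\mathbb P^\star(\cdot\mid X_S\in O)$. This law is eventually $M$-warm. Apply Theorem 3.2(1) with an exponent in $(\gamma,\gamma^*)$ that is not an atom of $c_j(\kappa)$ under $\pi_0$. After $N_\gamma$ sweeps, $X_S$ is still in $O$ with probability tending to one. Since $\pi_\varepsilon(O)\to\pi_0(O)<\delta$, part 1 follows. ∎

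## 4. Two modifications of the long move

### 4.1. A state dependent gain

The lower bound depends on the gain being a function of time alone. To see this, consider
$$\hat r(t,x)=\frac1{A(t,x)}\,L'\,\frac{v-Lx}{s}.$$
For $\varepsilon=0$ this gives the guiding term of Marchand (2011). What we add is a bound that is uniform in the noise, under Lipschitz assumptions.

Recall from Lemma 2.2 of van der Meulen and Schauer (2018) that under $\mathbb P^\star$
$$dX=(b+ar)\,dt+\sigma\,d\bar W,$$
where $\bar W$ is a Brownian motion and $r$ is the gradient of the true log-likelihood of the remaining data.

**Proposition 4.1.** *Under Assumption 2.1,*
$$\mathbb E^\star\int_0^S|r-\hat r|^2(t,X_t)\,dt\le C. \tag{4.1}$$
*Suppose that the long move uses $\hat r$ on $[0,S]$, followed by the short move proposal on $[S,T]$. Then $\lim_{N\to\infty}\limsup_{\varepsilon\downarrow0}\mathrm{TV}_1(N,M)=0$ for every $M$.*

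The proof is in Section 5.4.

### 4.2. Crank–Nicolson updates

Van der Meulen and Schauer also allow local updates of the innovation process $Z$, defined by $dX=(b+a\tilde r)\,dt+\sigma\,dZ$. One proposes
$$Z^\circ=\sqrt\rho\,Z+\sqrt{1-\rho}\,W,$$
where $W$ is an independent Brownian motion, and accepts with the same ratio of weights as before. Theorem 3.1 concerns $\rho=0$. No choice of $\rho$ makes the cost bounded.

**Proposition 4.2.** *Suppose Assumption 2.1 holds and $R>1$. Fix a regular family, and let the long move use the Crank–Nicolson proposal with any $\rho=\rho_\varepsilon\in[0,1)$. There is an $M$ such that*
$$\liminf\mathrm{TV}_1(N,M)>0\ \text{ if }N=o(\ell^2),\qquad \liminf\mathrm{TV}_2(N,M)>0\ \text{ if }N=o(\ell).$$

The proof is in Section 5.5. We do not prove that these two logarithmic orders are attained.

## 5. Proofs and Lemmas

### 5.1. Proof of Lemma 2.3

Let $\Phi$ be the fundamental matrix of $\tilde B$, and let $K_S(t)$ and $K_T(t)$ be the covariances of $\tilde X_S$ and $\tilde X_T$ given $\tilde X_t$. Uniformly for $t<S$,
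$$\Phi(S,t)=I+O(\tau),\qquad K_S(t)\asymp\tau I,\qquad K_T(t)\asymp I.$$
Conditioning first on $\tilde X_T$ gives
$$\tilde p(t,x)=\tilde p(t,x;T,x_T)\,\varphi\big(v-\nu(t,x);\Gamma(t)\big).$$
Here $\nu(t,x)=\mathbb E[L\tilde X_S\mid\tilde X_t=x,\tilde X_T=x_T]$, and
$$\Gamma(t)=\tilde\varepsilon^2+L\big(K_S(t)^{-1}+\Phi(T,S)'K_T(S)^{-1}\Phi(T,S)\big)^{-1}L'\asymp\tilde\varepsilon^2+\tau.$$
The regression matrix $K_S(t)\Phi(T,S)'K_T(t)^{-1}$ is $O(\tau)$. So $\nu$ is affine in $x$, with $\nu=Lx+O(\tau)(1+|x|)$ and $\mathrm D\nu=L'+O(\tau)$.

The logarithm of the first factor of $\tilde p$ has gradient $O(1+|x|)$ and bounded Hessian. Since $s/\Gamma\le C$, differentiation gives the formulas for $\tilde r$ and $\tilde H$.

In the regular case $K_S(t)=\tau\tilde a(S)+O(\tau^2)$. This gives the expansion of $\Gamma$. It follows that $|m_\varepsilon-1/\tilde A|\le C(\varepsilon^2/s+s)$, which proves (2.4). ∎

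### 5.2. Proof of Lemma 3.5

Constants in this proof may depend on $\lambda$. For $\alpha$ in the range of $A(S,\cdot)$, let $J_\alpha=\{|A(S,X_S)-\alpha|\le1/\ell\}$. We show that, uniformly in $\alpha$,
$$\mathbb E^\star[w^{-\lambda};J_\alpha]\le e^{C\sqrt\ell}\,\varepsilon^{\psi(\lambda,\bar m_\varepsilon\alpha)}. \tag{5.1}$$
This suffices, because $O(\ell)$ such events cover the path space and $\psi(\lambda,\cdot)$ is Lipschitz.

**Step 1: change of measure.** Let $w_S=d\mathbb P^\star_S/d\mathbb P^\circ_S$. We have $\mathbb E^\star[w^{-1}\mid\mathcal F_S]\le w_S^{-1}$. By Jensen's inequality we may replace $w$ by $w_S$ in (5.1).

Since $\tilde r$ has linear growth, Girsanov's theorem gives
$$\Lambda_t:=\frac{d\mathbb P^\circ_t}{d\mathbb P_t}=\exp\Big(\int_0^t\tilde r'\sigma\,dW-\frac12\int_0^t|\sigma'\tilde r|^2dt\Big).$$
Also $d\mathbb P^\star_S/d\mathbb P_S\le C\varepsilon^{-1}e^{-Y_S^2/(2\varepsilon^2)}$. Hence
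$$\mathbb E^\star[w^{-\lambda};J_\alpha]\le C\varepsilon^{-(1-\lambda)}\,\mathbb E\Big[\Lambda_S^\lambda\,e^{-(1-\lambda)Y_S^2/(2\varepsilon^2)};J_\alpha\Big]. \tag{5.2}$$
Put $t_0=S-\ell^{-4}$ and
$$\Omega_0=\Big\{\sup_{t\le S}|X_t|\le\ell,\ \ \sup_{t_0\le t\le S}|X_t-X_S|\le1/\ell\Big\}.$$
The coefficients are bounded, so the exponential martingale inequality gives $\mathbb P(\Omega_0^c)\le Ce^{-c\ell^2}$. By Hölder's inequality, the contribution of $\Omega_0^c$ to (5.2) is smaller than every power of $\varepsilon$.

**Step 2: a Riccati equation.** Regard $k=\alpha m_\varepsilon$ as a function of $u$, and define
$$Q(k,\Pi)=\Pi+\lambda k^2-(\Pi+\lambda k)^2.$$
Solve backwards on $[0,\ell]$ the equation
$$-\dot\Pi=Q(k,\Pi)-\ell^{-1/2}\,\Pi,\qquad \Pi(\ell)=(1-\lambda)\alpha. \tag{5.3}$$
For $\Pi>0$,
$$\frac{Q(k,\Pi)}\Pi=\lambda(1-\lambda)\frac{k^2}\Pi+1-2\lambda k-\Pi\ \ge\ 1-\frac\Pi{1-\lambda}. \tag{5.4}$$
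So the right side of the differential equation is positive for small $\Pi$. It is negative for large $\Pi$, because $k$ is bounded. Hence the solution exists and satisfies $c\le\Pi\le C$.

The function $Q/\Pi$ is jointly convex in $(k,\Pi)$. Divide (5.3) by $\Pi$ and average over $[0,\ell]$. Denoting averages by bars, Jensen's inequality gives
$$\frac{Q(\bar k,\bar\Pi)}{\bar\Pi}\le\ell^{-1/2}+\frac1\ell\log\frac{\Pi(0)}{\Pi(\ell)}\le C\ell^{-1/2},\qquad \bar k=\bar m_\varepsilon\alpha.$$
As a function of $\Pi>0$, the ratio $Q(\bar k,\Pi)/\Pi$ has derivative at most $-1$. It vanishes at $1-\lambda+\psi(\lambda,\bar k)$. Therefore
$$\bar\Pi\ge1-\lambda+\psi(\lambda,\bar k)-C\ell^{-1/2}. \tag{5.5}$$

**Step 3: an exponential supermartingale.** Put $U=Y/\sqrt{\alpha s}$ and $n=\sigma'L'/\sqrt\alpha$. Under $\mathbb P$,
$$dU=\Big(\frac U2+\sqrt{\frac s\alpha}\,Lb\Big)du+\frac{n'\,dW}{\sqrt s},\qquad \sqrt s\,\sigma'\tilde r=-kUn+\sqrt s\,\sigma'e_\varepsilon.$$
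On $J_\alpha\cap\Omega_0$ and for $t\ge t_0$, we have $|n|^2=1+O(1/\ell)$ and $\sqrt s\,(|b|+|e_\varepsilon|)=O(1/\ell)$.

Let $F_t=\lambda\log\Lambda_t-\frac12\Pi U_t^2$. By the terminal condition in (5.3), $e^{F_S}$ is the integrand in (5.2). Let $\beta\,du$ be the drift of $F$ plus half its quadratic variation. On the same event, Itô's formula gives
$$\beta=\tfrac12U^2\big[(\Pi+\lambda k)^2-\lambda k^2-\Pi-\dot\Pi\big]-\tfrac12\Pi+O(1/\ell)(1+U^2).$$
The bracket equals $-\ell^{-1/2}\Pi$. Since $\Pi\ge c$, it absorbs the error term in $U^2$ for large $\ell$. Thus $\beta\le-\Pi/2+C/\ell$.

The process $\exp(F_t-F_{t_0}-\int_{u(t_0)}^{u(t)}\beta\,du)$ is a positive local martingale started at $1$. Moreover, $\mathbb Ee^{F_{t_0}}\le\mathbb E\Lambda_{t_0}^\lambda\le1$ and $u(t_0)=O(\log\ell)$. It follows that
$$\mathbb E\big[e^{F_S};J_\alpha\cap\Omega_0\big]\le\exp\big(-\tfrac12\ell\bar\Pi+C\log\ell\big).$$
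Together with (5.2) and (5.5), this proves (5.1). ∎

### 5.3. Proof of Lemma 3.7

**Lemma 5.1.** *Consider a bridge of $X$ from $x$ to $y$ of duration $h$. At the time $t$ when a duration $h_0$ remains,*
$$\mathbb E|X_t-y|^4\le Ch_0^2\big(1+|x-y|^4/h^2\big).$$

*Proof.* If $h_0\le h/2$, then by (2.1) the density of $X_t$ at $z$ is at most
$$Ce^{C|x-y|^2/h}\,h_0^{-d/2}e^{-c|z-y|^2/h_0}.$$
So $|X_t-y|^2/h_0$ exceeds $C(1+|x-y|^2/h)+q$ with probability at most $e^{-cq}$. This gives the claim. If $h_0>h/2$, apply the same argument to $|X_t-x|$. ∎

Integrating over $\pi_\varepsilon$, we obtain for $t\le S$
$$\mathbb E^\star|X_t-X_S|^4\le C\tau^2,\qquad \mathbb E^\star Y_t^4\le Cs^2. \tag{5.6}$$

Fix $\varrho<\infty$ and let $\mathcal B=\{\xi:|\xi|\le\varrho,\ |L\xi-v|\le\varrho\varepsilon\}$. Its complement has $\pi_\varepsilon$-measure $O(\varrho^{-4})$. In the rest of this subsection, constants may depend on $\varrho$ but are uniform in $\xi\in\mathcal B$. For a path with $X_S=\xi$, put
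$$t_1=S-\varepsilon^2,\qquad \Delta_t=X_t-\xi,\qquad V_t=\frac{L\Delta_t}{\sqrt{A(S,\xi)\,\tau}},\qquad \mathcal V=\frac1\ell\int_0^{t_1}V_t^2\,\frac{dt}\tau.$$

**Lemma 5.2.** *Take a regular family and $\xi\in\mathcal B$. Let $\mathbb Q\ll\mathbb P^\xi$ satisfy*
$$\mathbb E_{\mathbb Q}|\Delta_t|^4\le C\tau^2\quad(t\le S),\qquad \mathbb E_{\mathbb Q}|X_t-x_T|^4\le C(T-t)^2\quad(t\ge S). \tag{5.7}$$
*Then*
$$\mathbb E_{\mathbb Q}\Big|\log w-\frac\ell2(\kappa-1)(\kappa\mathcal V-1)\Big|\le C,\qquad \mathbb E_{\mathbb Q}|\log w_\pm|\le C.$$

*Proof.* The prefactors in $w$ and $w_\pm$ are bounded above and away from zero. On $[S,T)$, with $h=T-t$, we have
$$|\tilde r|\le C\Big(\frac{|x-x_T|}h+1+|x|\Big),\qquad|\tilde H|\le\frac Ch,\qquad|a-\tilde a|\le C(|x-x_T|+h).$$
Hence $\mathbb E_{\mathbb Q}|G|\le Ch^{-1/2}$, which is integrable. The same computation applies to $w_+$. It applies to $w_-$ with $(S,\xi)$ in place of $(T,x_T)$.

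For $w$ and $t<S$, Lemma 2.3 gives
$$G=\tfrac12\big(A_t-L\tilde a(t)L'\big)\Big(\frac{Y_t^2}{\Gamma^2}-\frac1\Gamma\Big)+O\Big((1+|X_t|)\frac{|Y_t|}s+1+|X_t|^2\Big).$$
Since $\mathbb E_{\mathbb Q}Y_t^4\le Cs^2$, the integral of the remainder is bounded in $L^1(\mathbb Q)$. So is the integral of the main term over $[t_1,S]$.

On $[0,t_1]$, replace $A_t-L\tilde a(t)L'$ by $A(S,\xi)-\tilde A$, then $Y_t$ by $L\Delta_t$, and then $\Gamma$ by $\tilde A\tau$. The three errors have $L^1$ norms of order
$$\tau^{-1/2},\qquad\varepsilon\tau^{-3/2},\qquad 1+\varepsilon^2\tau^{-2}.$$
Each has a bounded integral over $\varepsilon^2\le\tau\le S$. What remains is $(\kappa-1)(\kappa V_t^2-1)/(2\tau)$. Finally, $\int_0^{t_1}dt/\tau=\ell+O(1)$. ∎

**The case $j=1$.** By Lemma 5.1, the law $\mathbb P^\xi$ satisfies (5.7). Since $\varrho$ is arbitrary, the variables
$$\log w-\tfrac\ell2(\kappa-1)(\kappa\mathcal V-1),\qquad\log w_-,\qquad\log w_+ \tag{5.8}$$
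are tight under $\mathbb P^\star$. As $\mathbb P^\star(w\le1/\ell)\le1/\ell$, the negative part of $(\kappa-1)(\kappa\mathcal V-1)$ tends to zero in probability.

This holds for every regular family, and $\mathcal V$ does not depend on the family. Given a small $\delta>0$, choose finitely many values of $\tilde A$ such that, whatever $A(S,X_S)$ is, one resulting $\kappa$ lies in $[1+\delta,1+2\delta]$ and another in $[1-2\delta,1-\delta]$. With probability tending to one, we then have $(1+3\delta)^{-1}\le\mathcal V\le(1-3\delta)^{-1}$.

So $\mathcal V\to1$ in probability. By (5.8), $\log w/\log(1/\varepsilon)-c_1(\kappa)\to0$ in probability, which proves the case $j=1$.

**The case $j=2$.** By (5.8), $\log\chi_2$ is tight. It therefore suffices to prove
$$-\log g(\xi)\le\tfrac12\ell\,c_2(\kappa)+C\sqrt\ell,\qquad\xi\in\mathcal B. \tag{5.9}$$
Take $z=1/\kappa$ if $\kappa\ge1/3$, and $z=1/(1-2\kappa)$ otherwise. Then $c\le z\le3$, and $\theta:=(1+z)/(2z)\ge2/3$.

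Let $P=a(S,\xi)L'L/A(S,\xi)$ and $P^\perp=I-P$. These are complementary orthogonal projections for the norm $|y|_*^2=y'a(S,\xi)^{-1}y$. Moreover, $LP=L$ and $|P\Delta_t|_*^2=\tau V_t^2$.

Define $\mathbb Q$ as follows. On $[0,t_1]$, solve
$$dX_t=-\frac{(\theta P+P^\perp)\Delta_t}\tau\,dt+\sigma(t,X_t)\,dW_t,\qquad X_0=x_0.$$
After $t_1$, continue with the conditional law under $\mathbb P^\xi$ given $X_{t_1}$.

Between remaining times $\tau_0\ge\tau$, the propagator of the linear drift is $(\tau/\tau_0)^\theta P+(\tau/\tau_0)P^\perp$. Its norm is at most $C(\tau/\tau_0)^{2/3}$. Variation of constants and the Burkholder inequality give (5.7) on $[0,t_1]$. Lemma 5.1 extends it to $[0,T]$.

Put $V^\perp=|P^\perp\Delta|_*/\sqrt\tau$. On $[0,t_1]$, Itô's formula gives
$$d(V^2)=\Big(1-\frac{V^2}z+O(|\Delta|+\tau)\Big)\frac{dt}\tau+d\mathcal M,$$
$$d\big((V^\perp)^2\big)=\Big((d-1)-(V^\perp)^2+O(|\Delta|+\tau)\Big)\frac{dt}\tau+d\mathcal M^\perp.$$
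By (5.7), $\mathcal M$ and $\mathcal M^\perp$ are martingales with second moments $O(\ell)$, and the boundary terms have bounded means. Hence
$$\mathbb E_{\mathbb Q}|\mathcal V-z|\le C\ell^{-1/2},\qquad \mathbb E_{\mathbb Q}\int_0^{t_1}\big(\theta^2V^2+(V^\perp)^2\big)\frac{dt}\tau=(\theta^2z+d-1)\ell+O(1). \tag{5.10}$$

By Girsanov's theorem, the relative entropy $\mathrm{KL}(\mathbb Q_{t_1}|\mathbb P_{t_1})$ equals half the second expectation in (5.10), up to $O(1)$. Indeed, removing $b$ and replacing $a(t,X_t)^{-1}$ by $a(S,\xi)^{-1}$ changes the mean of the integrand by $O(\tau^{-1/2})$.

Next, $d\mathbb P^\xi_{t_1}/d\mathbb P_{t_1}=p(t_1,X_{t_1};S,\xi)/p(0,x_0;S,\xi)$. By (2.1) and (5.7), the $\mathbb Q$-mean of its logarithm is at least $\ell d/2-C$. The two laws have the same continuation after $t_1$, so
$$\mathrm{KL}(\mathbb Q|\mathbb P^\xi)\le\frac\ell2(\theta^2z-1)+C=\frac\ell2\cdot\frac{(z-1)^2}{4z}+C.$$
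Jensen's inequality, Lemma 5.2 and (5.10) now give
$$-\log g(\xi)\le\mathrm{KL}(\mathbb Q|\mathbb P^\xi)-\mathbb E_{\mathbb Q}\log(\chi_1\chi_2)\le\frac\ell2\Big\{\frac{(z-1)^2}{4z}+\big[(\kappa-1)(\kappa z-1)\big]^+\Big\}+C\sqrt\ell.$$
For $\kappa\ge1/3$, the expression in braces is $(\kappa-1)^2/(4\kappa)$. For $\kappa<1/3$, it is
$$\frac{\kappa^2+(1-\kappa)(1-3\kappa)}{1-2\kappa}=1-2\kappa.$$
This proves (5.9). ∎

### 5.4. Proof of Proposition 4.1

Let $\bar A(t,\cdot)$ be the convolution of $A(S,\cdot)$ with the $N(0,sI)$ density. By the Lipschitz property,
$$|\bar A-A|\le C\sqrt s,\qquad|\mathrm D\bar A|\le C,\qquad|\mathrm D^2\bar A|+|\partial_t\bar A|\le Cs^{-1/2}.$$
Put $y=Lx-v$ and $h(t,x)=\varphi(y;s\bar A(t,x))$. Let $\mathcal L$ be the generator of $X$. We use
$$\partial_\Gamma\varphi=\tfrac12\partial_y^2\varphi,\qquad|\partial_y^k\varphi|\le C\,\Gamma^{-k/2}\big(1+|y|/\sqrt\Gamma\big)^k\varphi\quad(k\le4).$$
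The leading terms of $(\partial_t+\mathcal L)h$ combine to $\frac12(A-\bar A)\partial_y^2\varphi$. Estimating this and the remaining terms gives
$$\Big|\frac{(\partial_t+\mathcal L)h}h\Big|\le Cs^{-1/2}\Big(1+\frac{y^4}{s^2}\Big),\qquad|\mathrm D\log h-\hat r|\le C\Big(1+\frac{y^2}s\Big). \tag{5.11}$$
Girsanov's theorem and Itô's formula for $\log h$ under $\mathbb P^\star$ yield
$$\frac12\mathbb E^\star\!\int_0^S|\sigma'(r-\mathrm D\log h)|^2dt=\mathbb E^\star\Big[\log\frac{d\mathbb P_S^\star}{d\mathbb P_S}-\log\frac{h(S,X_S)}{h(0,x_0)}+\int_0^S\frac{(\partial_t+\mathcal L)h}h\,dt\Big].$$
The stochastic integrals have mean zero. Indeed, for fixed $\varepsilon$ their integrands are square integrable, by (5.6) and the finiteness of $\mathrm{KL}(\mathbb P^\star_S|\mathbb P_S)$.

The first two terms inside the expectation add up to at most $C(1+Y_S^2/\varepsilon^2)$. So (5.6) and (5.11) prove (4.1).

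By (4.1), the relative entropy of $\mathbb P_S^\star$ with respect to the new proposal on $[0,S]$ is bounded. Hence $\log w_S$ is tight. By (5.8), so is $\log w=\log w_S+\log w_+$. In particular $\mathbb E^\star\chi_1\ge c$.

For some $n<N$, Lemma 3.8 gives
$$\|f_N-1\|^2\le\|f_n-\bar f\|^2\le M^2\,\mathbb P^\star(\chi_1<\delta)+\frac{CM}{N\delta}.$$
Let $\varepsilon\downarrow0$, then $N\to\infty$, and then $\delta\downarrow0$. ∎

### 5.5. Proof of Proposition 4.2

We use Gaussian concentration in the following form. If $\Xi$ is a Gaussian vector in a Hilbert space whose covariance operator has norm at most $\varsigma^2$, then
$$\mathbb E\big(\|\Xi\|-(\mathbb E\|\Xi\|^2)^{1/2}\big)^4\le C\varsigma^4. \tag{5.12}$$

**Step 1: the innovations carry information on the volatility.** Let $t_0=S-\ell^{-4}$, $u_0=u(t_0)$ and $\ell_0=\ell-u_0\sim\ell$. Define
$$(\mathcal TZ)_u=\sqrt{s(t)}\int_{t_0}^t\frac{dZ}s,$$
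and let $\|\cdot\|$ be the norm of $L^2([u_0,\ell],du)$. Young's inequality and the Itô isometry give
$$\Big\|\mathcal T\!\int\! e\,dt\Big\|^2\le4\int|e|^2dt,\qquad\mathbb E^\star\Big\|\mathcal T\!\int\! H\,d\bar W\Big\|^2\le\mathbb E^\star\!\int|H|^2du. \tag{5.13}$$
By (4.1), (2.4) and (5.6), under $\mathbb P^\star$
$$dY=-\frac Ys\,dt+L\sigma\,d\bar W+e_1dt,\qquad dZ=d\bar W+\sigma'L'\Big(\frac1{\tilde A}-\frac1{A_t}\Big)\frac Ys\,dt+e_2dt,$$
where $\mathbb E^\star\int_0^S|e_i|^2dt\le C$.

Solve the first equation from $t_0$ and substitute the result in the second. Then freeze $\sigma$ and $A_t$ at time $t_0$. By (5.6) and (5.13), we obtain $\mathbb E^\star\|\mathcal TZ-\Xi\|^2\le C$, where
$$\Xi_u=\int_{u_0}^ue^{-(u-q)/2}\big(I+(\kappa_0-1)(u-q)\,n_0n_0'\big)\,dB_q.$$
Here $\kappa_0=A_{t_0}/\tilde A$, and $n_0$ is the unit vector $\sigma(t_0,X_{t_0})'L'/\sqrt{A_{t_0}}$. The process $B$, given by $dB=d\bar W/\sqrt s$, is a Brownian motion in the time $u$.

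Given $\mathcal F_{t_0}$, the vector $\Xi$ is Gaussian with bounded covariance operator. Integrating the squared kernel gives
$$\mathbb E^\star[\|\Xi\|^2\mid\mathcal F_{t_0}]=\big(d+2\kappa_0(\kappa_0-1)\big)\ell_0+O(1).$$
Put $x_*=(\mathbb E\|\mathcal TW\|^2)^{1/2}=\sqrt{\ell_0d}+O(1)$, and define
$$F(Z)=\big|\|\mathcal TZ\|-x_*\big|,\qquad\Theta=\Big(\sqrt{d+2\kappa(\kappa-1)}-\sqrt d\Big)^2,\qquad\hat\Theta=\frac{F^2}{\ell_0}\wedge\sup\Theta.$$
From (5.12), and from (5.6) to replace $\kappa_0$ by $\kappa$, we get $\mathbb E^\star(F-\sqrt{\ell_0\Theta})^2\le C$. Hence
$$\mathbb E^\star(\hat\Theta-\Theta)^2\le C/\ell. \tag{5.14}$$

**Step 2: this statistic moves slowly.** Condition on $Z$, and let $x=\|\mathcal TZ\|$. The root mean square of $\|\mathcal TZ^\circ\|$ is
$$y=\big(\rho x^2+(1-\rho)x_*^2\big)^{1/2}.$$
As a function of $x$, this is $\sqrt\rho$-Lipschitz and fixes $x_*$. Write $\big|\|\mathcal TZ^\circ\|-y\big|=\sqrt{1-\rho}\;\Upsilon$. By (5.12) and (5.13), $\mathbb E[\Upsilon^4\mid Z]\le C$. The Cauchy–Schwarz inequality gives
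$$F(Z^\circ)^2\le\big(\sqrt\rho\,F(Z)+\sqrt{1-\rho}\,\Upsilon\big)^2\le F(Z)^2+\Upsilon^2.$$
By reversibility, $\mathcal E_1(\hat\Theta)$ is the stationary mean square of the positive part of an increment of $\hat\Theta$. Rejections can only reduce this positive part. Using (5.14) for the second bound, we find
$$\mathcal E_1(\hat\Theta)\le C/\ell^2,\qquad\mathcal E_1(\Theta)\le C/\ell. \tag{5.15}$$

**Step 3: conclusion.** The Crank–Nicolson proposal $\mathsf C$ is a positive semidefinite operator on $L^2$ of Wiener measure. The quadratic form of the accepted part of $\mathsf K_1$ is $\int_0^\infty\langle f1_{w>q},\mathsf C(f1_{w>q})\rangle\,dq$, with the inner product of that space. So $\mathsf K_1\ge0$ still holds, and (3.1) gives $\sum_n\mathcal E_1(f_n)\le M$.

Let $\phi=\hat\Theta$ for Sampler 1 and $\phi=\Theta$ for Sampler 2. Note that $\mathsf K_2\Theta=\Theta$. In both cases
$$\big|\mathbb E^\star[(f_N-f_0)\phi]\big|\le\sum_{n<N}\big|\langle f_n,(I-\mathsf K_1)\phi\rangle\big|\le\sqrt{NM\,\mathcal E_1(\phi)}.$$
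By (5.14) and (5.15), $\mathbb E^\star[(f_N-f_0)\Theta]\to0$ in the stated ranges of $N$.

Since $R>1$, the values of $\kappa$ on $\mathcal H$ fill a nondegenerate interval. Thus $\Theta$ has positive variance under $\pi_0$. Start from $f_0=\Theta/\mathbb E^\star\Theta$, which is uniformly bounded. Then
$$\mathbb E^\star[(f_N-1)\Theta]\to\frac{\operatorname{Var}_{\pi_0}\Theta}{\int\Theta\,d\pi_0}>0.$$
As $\Theta$ is bounded, the total variation distance stays away from zero. ∎
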